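# Curvature of paraconvex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of Federer's theory of curvature survives for the compact subsets of $\mathbb R^n$ which are intrinsically $p$-paraconvex in the sense of Ngai and Penot, $1<p<2$. The answer is governed by $\gamma=p/(2-p)$. The Steiner formula holds up to an error $O(s^\gamma)$, with an additional logarithm when $\gamma$ is an integer less than $n$. If $1\le m\le n-1$ and $m<\gamma$, the intrinsic volume $V_{n-m}$ exists, comes from a curvature distribution and is given by the Crofton formula. The principal kinematic formula holds if $\gamma>n-1$. The exponent $\gamma$ and these thresholds are sharp, and the two integral formulas fail at the critical exponents. In particular, the principal kinematic formula holds for all compact domains of class $C^{1,\alpha}$, $0<\alpha<1$, if and only if $\alpha>1-2/n$.

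2020 *Mathematics Subject Classification*: 53C65, 49J52, 52A30, 28A75.

*Key words and phrases*: paraconvex set, positive reach, intrinsic volume, Steiner formula, Crofton formula, kinematic formula.

**1. Introduction.** One reason for the success of the sets of positive reach is that they have curvature. Federer [9] attached to each such compact set $E\subset\mathbb R^n$ curvature measures $\Phi_j(E,\cdot)$. Their total masses $V_j(E)$, the intrinsic volumes, satisfy the Steiner formula, the Crofton formula and the principal kinematic formula:

$$\operatorname{vol}(E+sB)=\sum_{m=0}^n\omega_mV_{n-m}(E)s^m\quad\text{for small }s\ge0,\tag{1}$$

$$\int\chi(E\cap F)\,dF=\beta_mV_{n-m}(E),\tag{2}$$

$$\int\chi(E\cap gE')\,dg=\sum_{m=0}^n\beta_mV_{n-m}(E)V_m(E').\tag{3}$$

Here $B$ is the closed unit ball, $\chi$ is the Euler characteristic, $F$ runs over the affine $m$-planes and $g$ over the rigid motions. The volume of the unit ball of $\mathbb R^m$ is $\omega_m$, and $\beta_m:=\omega_m\omega_{n-m}/\big(\binom nm\omega_n\big)$.

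Ngai and Penot [16] introduced the scale of intrinsically $p$-paraconvex sets. Among compact subsets of $\mathbb R^n$, the case $p=2$ gives the sets of positive reach. For $1<p<2$ the class also contains the domains and submanifolds of class $C^{1,p-1}$, so that corners may coexist with boundary pieces which are nowhere twice differentiable. The metric projection, on which Federer's construction rests, is then no longer single-valued near the set (compare [16, Section 8]). We ask which curvatures such a set still has.

It turns out that the number $\gamma:=p/(2-p)$ counts them. For a compact intrinsically $p$-paraconvex set we prove that

$$\operatorname{vol}(E+sB)=\sum_{0\le m\le n,\ m<\gamma}\omega_mV_{n-m}(E)s^m+O(s^\gamma),$$

with an additional factor $\log(1/s)$ in the remainder if $\gamma\in\{2,\dots,n-1\}$ (Theorem 12). For $1\le m\le n-1$ and $m<\gamma$, that is, $p>2m/(m+1)$, the coefficient $V_{n-m}(E)$ comes from a distribution which extends Federer's measure. It is Hölder continuous on bounded, uniformly paraconvex families (Theorem 11). Under the same condition, almost every $m$-dimensional section is again intrinsically $p$-paraconvex, the Betti numbers of the sections are integrable, and (2) holds (Theorem 15). Formula (3) holds for $p>2-2/n$ (Theorem 16). Section 7 shows that these exponents cannot be improved. For instance, every compact $C^{1,\alpha}$ domain in $\mathbb R^3$ has a total mean curvature obeying (2) and (3) if $\alpha>1/3$, and this is false for $\alpha=1/3$.

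Federer's theory has been extended by means of normal cycles, notably to subanalytic sets [10] and to weakly regular sublevel sets of differences of convex functions [17], [11]. There the curvatures are measures of finite variation. Those classes allow reentrant corners, which ours do not, but they do not contain all $C^{1,\alpha}$ domains for any $\alpha<1$. The problem of the minimal smoothness needed for (3) is discussed in the introduction of [11]; Corollary 18 settles it on the Hölder scale.

For arbitrary closed sets there is a Steiner-type formula [12], but it involves the local reach and is not a polynomial. Curvature measures of parallel sets at a fixed radius are studied in [5], and [3] shows that this approach applies to $C^{1,\alpha}$ submanifolds. Stability of total curvatures is derived from the topology of random sections in [7] and [6], with constants which depend on total absolute curvatures. For our sets such bounds are not available.

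We approximate $E$ within distance $\delta$ by smooth domains whose reach is at least of order $\delta^{1/\gamma}$. Their absolute curvatures may blow up, but the signed curvatures of consecutive approximations differ by summable amounts. Several ingredients are borrowed. The envelope in Lemma 8 is of the kind used in [14], and the link between semiconvex functions and positive reach is that of [2]. Comparing sections by counting tangencies is in the spirit of [7], [6]. Proving generic transversality by a covering argument goes back to [8] and [11]. Lacunary sums give endpoint counter-examples for Jacobian and Hessian determinants in [4], [1], and the exponent $2-2/n$ already appears in [1].

DEFINITION 1 ([16, Definition 17]). A subset $E$ of $\mathbb R^n$ is *intrinsically $p$-paraconvex* if each $\bar x\in E$ has a neighborhood $W$ such that, for some $c>0$, all $x,y\in E\cap W$ and all $t\in[0,1]$,

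$$d_E((1-t)x+ty)\le ct(1-t)|x-y|^p,\tag{4}$$

where $d_E$ is the distance function to $E$.

DEFINITION 2. For $c\ge1$, $\mathcal P_p(c)$ is the family of nonempty compact sets $E\subset cB$ which satisfy (4) for all $x,y\in E$ and $t\in[0,1]$.

We do not consider local versions of (2) and (3), and we do not decide whether the logarithm above is needed.

**2. Preliminaries.** Throughout, $n\ge2$, $1<p<2$ and $\gamma=p/(2-p)>1$. The letter $C$ denotes positive constants depending only on $n,p,c$, and $\operatorname{haus}$ is the Hausdorff distance. Betti numbers $b_i$ and $\chi$ refer to Čech cohomology with real coefficients. For the paraconvex sets we consider, they are the usual ones by Corollary 10.

The left side of (4) is always at most $2t(1-t)|x-y|$. Thus (4) is automatic, with a suitable constant, when $|x-y|$ is bounded below. By compactness, every nonempty compact intrinsically $p$-paraconvex set therefore belongs to some $\mathcal P_p(c)$.

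If a map $f$ has a $(p-1)$-Hölderian derivative with constant $L$, then

$$|(1-t)f(x)+tf(y)-f((1-t)x+ty)|\le Lt(1-t)|x-y|^p.\tag{5}$$

Hence Definition 1 is invariant under local $C^{1,p-1}$ diffeomorphisms, and it covers the domains and submanifolds of that class.

An $m$-plane is written $F=L+z$ with $L$ a linear subspace and $z\in L^\perp$. A motion is written $gx=\rho x+z$ with $\rho\in SO(n)$. The measures $dF$ and $dg$ combine the invariant probability in $L$ or $\rho$ with Lebesgue measure in $z$.

A *smooth domain* $A$ is a compact $n$-dimensional $C^\infty$ submanifold of $\mathbb R^n$ with boundary, not necessarily connected. Let $\nu$ be its outer normal, $S=d\nu$ its shape operator and $\kappa_1,\dots,\kappa_{n-1}$ the eigenvalues of $S$. We write $\sigma_j$ and $\bar\sigma_j$ for the $j$th elementary symmetric functions of the $\kappa_i$ and of the $|\kappa_i|$, with $\sigma_0=\bar\sigma_0=1$ and $\sigma_n=0$. Then

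$$\Phi_{n-m}(A,\varphi)=\frac1{m\omega_m}\int_{\partial A}\varphi\,\sigma_{m-1},\qquad V_{n-m}(A)=\Phi_{n-m}(A,1)\qquad(1\le m\le n).$$

Moreover $V_n(A)=\operatorname{vol}A$, $V_0(A)=\chi(A)$, and (2), (3) hold for smooth domains [9], [19]. Suppose $A$ has reach at least $R$, that is, points at distance less than $R$ from $A$ have a unique nearest point in $A$. Then (1) holds for $s\le R$, in the form

$$\operatorname{vol}((A+sB)\setminus A)=\int_0^s\int_{\partial A}\prod_i(1+\lambda\kappa_i)\;d\lambda.\tag{6}$$

We need a weighted form of Reilly's variation formula. Let $T_j:=\sum_{i=0}^j(-1)^i\sigma_{j-i}S^i$ and $T_{-1}:=0$. The eigenvalues of $T_j$ are the $j$th symmetric functions of all but one of the $\kappa_i$, so $\|T_j\|\le\bar\sigma_j$.

LEMMA 3. *Let $(A^t)$ be a smooth family of smooth domains whose boundaries move with outer normal velocity $h$. For $\varphi\in C^2(\mathbb R^n)$ and $1\le m\le n$,*

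$$\frac d{dt}\int_{\partial A^t}\varphi\,\sigma_{m-1}=\int_{\partial A^t}h\Big(m\varphi\,\sigma_m+m\sigma_{m-1}\partial_\nu\varphi-\operatorname{tr}\big(T_{m-2}\,D^2\varphi|_{\nu^\perp}\big)\Big).\tag{7}$$

*Proof.* Let $da$ be the area element and $\nabla^2$ the Hessian on $\partial A^t$. By [18], $T_{m-2}$ is divergence free and, along the normal trajectories,

$$\partial_t(\sigma_{m-1}\,da)=\big(mh\sigma_m-\operatorname{tr}(T_{m-2}\nabla^2h)\big)\,da.$$

Along these trajectories $\partial_t\varphi=h\,\partial_\nu\varphi$. Integrate by parts twice, and use the relations $\nabla^2\varphi=D^2\varphi|_{\nu^\perp}-(\partial_\nu\varphi)S$ and $\operatorname{tr}(T_{m-2}S)=(m-1)\sigma_{m-1}$. ■

For a closed set $E$, let $\operatorname{nor}E$ be the closure of the set of pairs $(e,(x-e)/|x-e|)$, where $x\notin E$ and $e$ is a nearest point to $x$ in $E$. This is the bundle of unit limiting normals. The next lemma is the standard fact that transversality implies subtransversality.

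LEMMA 4 (see [13]). *Let $E,Y\subset\mathbb R^n$ be closed and let $\bar x\in E\cap Y$. Suppose there is no $v$ with $(\bar x,v)\in\operatorname{nor}E$ and $(\bar x,-v)\in\operatorname{nor}Y$. Then $d_{E\cap Y}\le K(d_E+d_Y)$ near $\bar x$, for some $K>0$.*

**3. Normals to paraconvex sets.** We start with a form of [16, Theorem 18].

LEMMA 5. *If $E\in\mathcal P_p(c)$, $(e,v)\in\operatorname{nor}E$ and $y\in E$, then*

$$\langle v,y-e\rangle\le c|y-e|^p.\tag{8}$$

*Proof.* By continuity we may suppose that $e$ is a nearest point to $e+sv$ for some $s>0$. Then

$$d_E(e+t(y-e))\ge s-|sv-t(y-e)|=t\langle v,y-e\rangle+o(t).$$

Compare with (4) and let $t\to0_+$. ■

The next result says that the normal bundle can be covered as economically as that of a $C^{1,p-1}$ hypersurface, although the normal may jump. The proof adapts Minty's parametrization of monotone operators.

PROPOSITION 6. *Let $E\in\mathcal P_p(c)$ and $0<r\le1$. There are at most $Cr^{1-n}$ pairs $(x_i,v_i)\in\operatorname{nor}E$ such that each $(x,v)\in\operatorname{nor}E$ satisfies, for some $i$,*

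$$|x-x_i|\le Cr,\qquad|v-v_i|\le Cr^{p-1},\qquad|\langle v_i,x-x_i\rangle|\le Cr^p.\tag{9}$$

*Proof.* Put $s:=r^{2-p}$. For $(x,v),(x',v')\in\operatorname{nor}E$ write $\xi:=x-x'$, $\eta:=v-v'$ and $\zeta:=\xi+s\eta$. By (8), $\langle\xi,\eta\rangle\ge-2c|\xi|^p$. Young's inequality gives $4cs|\xi|^p\le\frac12|\xi|^2+Cr^2$. Hence $|\zeta|^2\ge\frac12|\xi|^2+s^2|\eta|^2-Cr^2$, so that

$$|\xi|+s|\eta|\le3|\zeta|+Cr.\tag{10}$$

Fix $\theta>0$ with $c\theta^{p-1}+\theta\le1/10$, and split $\operatorname{nor}E$ into at most $C$ pieces of diameter at most $\theta$. Consider one piece and let $u$ be one of its normal vectors. For two elements of the piece, (8) applied at each of them gives

$$|\langle\xi,u\rangle|\le c|\xi|^p+\theta|\xi|\le|\xi|/10.$$

Since $\eta$ is orthogonal to $v+v'$, we also have $|\langle\eta,u\rangle|\le|\eta|/10$. By (10), $|\langle\zeta,u\rangle|\le\frac3{10}|\zeta|+Cr$. Thus $|\zeta|\le2|\pi\zeta|+Cr$, where $\pi$ is the projection onto $u^\perp$.

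The image of the piece under $(x,v)\mapsto\pi(x+sv)$ lies in a ball of radius $c+1$ in $u^\perp$. Cover that ball by $Cr^{1-n}$ sets of diameter at most $r$. If two elements have their images in the same set, then $|\zeta|\le Cr$. By (10), $|\xi|\le Cr$ and $|\eta|\le Cr/s=Cr^{p-1}$. By (8) again, $|\langle v',\xi\rangle|\le c|\xi|^p+|\eta||\xi|\le Cr^p$. It remains to pick one element in each nonempty preimage. ■

COROLLARY 7. *If $E\in\mathcal P_p(c)$ and $0<r\le1$, then $\operatorname{vol}((E+rB)\setminus E)\le Cr$.*

*Proof.* This set is covered by the balls with centers $x_i$ and radius $Cr$. ■

**4. Paraconvex sets and sets of positive reach.** Set

$$\delta_k:=2^{-k},\qquad s_k:=\delta_k^{1/\gamma}.$$

Note that $\delta_k/s_k\to0$. In what follows $k\ge k_0$, where $k_0$ is large and depends only on $n,p,c$.

LEMMA 8. *For $E\in\mathcal P_p(c)$ and $k\ge k_0$ there is $w_k\in C^\infty(\mathbb R^n)$ such that*

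$$D^2w_k\ge-\frac C{s_k}I\ \text{ on }\mathbb R^n,\qquad|w_k-(d_E-20\delta_k)|\le\delta_k\ \text{ on }E+100\delta_kB.\tag{11}$$

*Proof.* Let $\varepsilon:=\delta_k/(2c)$ and $s:=\varepsilon^{1/\gamma}$. Separating the cases $t^p\le\varepsilon$ and $t^p>\varepsilon$, we see that $t^p\le\varepsilon+t^2/s$ for all $t\ge0$. Define

$$u(x):=\max\Big(0,\ \max_{(e,v)\in\operatorname{nor}E}\Big[\langle v,x-e\rangle-\frac{4c}s|x-e|^2\Big]\Big).$$

The function $u+4c|\cdot|^2/s$ is convex.

Let $y$ be a nearest point to $x$ in $E$. For $(e,v)\in\operatorname{nor}E$ we have $|y-e|\le2|x-e|$, so (8) yields

$$\langle v,x-e\rangle\le d_E(x)+c|y-e|^p\le d_E(x)+c\varepsilon+\frac{4c}s|x-e|^2.$$

Thus $u\le d_E+\delta_k/2$. Taking $e=y$ and $v=(x-y)/|x-y|$ when $x\notin E$, we get $u\ge d_E-4cd_E^2/s$. For $k_0$ large, this is at least $d_E-\delta_k/2$ on $E+100\delta_kB$. A sufficiently fine mollification of $u-20\delta_k$ satisfies (11). ■

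Put $A_k(E):=\{x\in E+100\delta_kB:w_k(x)\le0\}$. Estimates of the form (11) are preserved by convex combinations. This allows us to pass from one approximation to the next without losing control of the curvature.

THEOREM 9. *Let $E,E'\in\mathcal P_p(c)$ and $k\ge k_0$, with $\operatorname{haus}(E,E')\le\delta_k/2$. There is a smooth function $\tau$ on an open set $U$ such that the sets $A^t:=\{\tau\ge t\}$, $0\le t\le1$, are smooth domains, $A^0=A_k(E)$, $A^1=A_{k+1}(E')$, and:*

(a) *$E\subset A^t\subset E+21\delta_kB$, and $|\nabla\tau|\ge1/(24\delta_k)$ on $\{\tau=t\}=\partial A^t$;*

(b) *the reach of $A^t$ is at least $R_k:=s_k/C_0$, where $C_0\ge1$ depends only on $n,p,c$;*

(c) *$\int_{\partial A^t}\bar\sigma_j\le Cs_k^{-j}$ for $0\le j\le n-1$.*

*In particular, the curvatures being those of the level sets of $\tau$,*

$$\int_{\{0\le\tau\le1\}}\bar\sigma_j\,dx\le C\delta_k^{1-j/\gamma}\qquad(0\le j\le n-1).\tag{12}$$

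*Proof.* Write $\delta:=\delta_k$ and $U:=\{d_E<49\delta\}$. Let $w$ be the function $w_k$ of $E$, let $w'$ be the function $w_{k+1}$ of $E'$, and put $w^t:=(1-t)w+tw'$. Since $U\subset E'+50\delta B$ and $|d_E-d_{E'}|\le\delta/2$, we have on $U$

$$|w^t-d_E+(20-10t)\delta|\le\delta,\qquad8\delta\le w'-w\le12\delta.\tag{13}$$

Set $\tau:=-w/(w'-w)$, so that $A^t=\{x\in U:w^t(x)\le0\}$. The inclusions in (a), the compactness of $A^t$ and the identification of $A^0$ and $A^1$ follow from (11) and (13). By (11) we also have, for all $x,y\in\mathbb R^n$,

$$w^t(y)\ge w^t(x)+\langle\nabla w^t(x),y-x\rangle-\frac C{s_k}|y-x|^2.\tag{14}$$

(a) Let $x\in U$ with $w^t(x)=0$. Then $d_E(x)\ge9\delta$. Moving $x$ by $6\delta$ towards a nearest point in $E$, we obtain a point $y$ with $w^t(y)\le-4\delta$. By (14),

$$|\nabla w^t(x)|\ge2/3-C\delta/s_k\ge1/2.$$

As $\nabla\tau=-\nabla w^t/(w'-w)$ at $x$, assertion (a) follows, and $A^t$ is a smooth domain.

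(b) For $x\in\partial A^t$ and $y\in A^t$, inequality (14) now gives $\langle\nu(x),y-x\rangle\le|y-x|^2/(2R)$, with $R:=R_k$ and a suitable $C_0$. Hence, for $0<\lambda<R$,

$$|x+\lambda\nu(x)-y|^2\ge\lambda^2+(1-\lambda/R)|y-x|^2.$$

So $x$ is the only nearest point to $x+\lambda\nu(x)$. This proves (b), and also that $\kappa_i\ge-1/R$.

(c) If $\kappa\ge-1/R$ and $R/4\le\lambda\le R/2$, then $1+\lambda\kappa\ge(1+R|\kappa|)/4$. We may suppose $21\delta\le R/2$. By (6) and Corollary 7,

$$4^{-n}R\int_{\partial A^t}\prod_i(1+R|\kappa_i|)\le\operatorname{vol}\big((A^t+\tfrac R2B)\setminus A^t\big)\le\operatorname{vol}((E+RB)\setminus E)\le CR.$$

Expanding the product gives (c). Finally, (12) follows from (a), (c) and the coarea formula. ■

COROLLARY 10. *Each $E\in\mathcal P_p(c)$ is a deformation retract of $A_k(E)$ for $k\ge k_0$. In particular, $\chi(E)=\chi(A_k(E))$.*

*Proof.* Take $E'=E$. The flow of $\nabla\tau/|\nabla\tau|^2$, stopped at the level $1$, deforms $A_k(E)$ onto $A_{k+1}(E)$. It fixes the latter set and moves points by at most $24\delta_k$. The concatenation of these deformations converges uniformly, and $\bigcap_kA_k(E)=E$. ■

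**5. Curvatures and parallel volume.** Let $\|\varphi\|_{C^2}$ be the supremum norm of $\varphi$ and of its derivatives of order at most two.

THEOREM 11. *Let $1\le m\le n$, and suppose $m':=\min(m,n-1)<\gamma$. For $E\in\mathcal P_p(c)$ and $\varphi\in C^2(\mathbb R^n)$, the limit*

$$\Phi_{n-m}(E,\varphi):=\lim_k\Phi_{n-m}(A_k(E),\varphi)$$

*exists and does not depend on the choices made. It defines a distribution of order at most two supported in $\partial E$, which is Federer's curvature measure if $E$ has positive reach. For $E,E'\in\mathcal P_p(c)$,*

$$|\Phi_{n-m}(E,\varphi)-\Phi_{n-m}(E',\varphi)|\le C\|\varphi\|_{C^2}\operatorname{haus}(E,E')^{1-m'/\gamma}.\tag{15}$$

*Proof.* Apply Lemma 3 to the family of Theorem 9, for which $|h|\le24\delta_k$. Whenever $\operatorname{haus}(E,E')\le\delta_k/2$, and without any assumption on $\gamma$, we obtain

$$|\Phi_{n-m}(A_k(E),\varphi)-\Phi_{n-m}(A_{k+1}(E'),\varphi)|\le C\|\varphi\|_{C^2}\,\delta_k^{1-m'/\gamma}.\tag{16}$$

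Take $E'=E$. Since $m'<\gamma$, the limit exists, and it differs from the $k$th term by at most $C\|\varphi\|_{C^2}\delta_k^{1-m'/\gamma}$. With $k=k_0$ and Theorem 9(c), this gives $|\Phi_{n-m}(E,\varphi)|\le C\|\varphi\|_{C^2}$. The support lies in $\partial E$ because $\partial A_k(E)\subset\partial E+21\delta_kB$.

The bound just obtained proves (15) when $\operatorname{haus}(E,E')>\delta_{k_0}/2$. Otherwise, if $E\ne E'$, choose $k$ with $\delta_k/4<\operatorname{haus}(E,E')\le\delta_k/2$. Then combine (16) with the rate of convergence for $E$ and for $E'$.

The only property of $w_k$ used in Theorem 9 is (11), with any fixed constant. Applying (16) with $E'=E$ and two such sequences, we see that the limit does not depend on $(w_k)$ or on $c$. It does not depend on $p$ either, since (11) becomes weaker when $p$ decreases.

If $E$ has positive reach, (8) holds with exponent $2$ by [9, Theorem 4.8]. In the proof of Lemma 8, the coefficient $4c/s$ can then be replaced by a number independent of $k$. The proof of Theorem 9(b) shows that the resulting domains have reach bounded below. They converge to $E$, so their curvature measures converge weakly to those of $E$ by [9, Theorem 5.9]. ■

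For $1\le m\le n-1$ with $m<\gamma$ we set $V_{n-m}(E):=\Phi_{n-m}(E,1)$. For every $p$ we set $V_n(E):=\operatorname{vol}E$ and $V_0(E):=\chi(E)$. In all these cases $V_j(A_k(E))\to V_j(E)$.

THEOREM 12. *For $E\in\mathcal P_p(c)$ and $0<s\le1/C$,*

$$\Big|\operatorname{vol}(E+sB)-\sum_{0\le m\le n,\ m<\gamma}\omega_mV_{n-m}(E)s^m\Big|\le\begin{cases}Cs^\gamma\log(1/s)&\text{if }\gamma\in\{2,\dots,n-1\},\\ Cs^\gamma&\text{otherwise.}\end{cases}$$

*Proof.* Write $A_k:=A_k(E)$ and choose $k$ with $R_{k+1}<s\le R_k$. Then $\delta_k$ is comparable to $s^\gamma$, and $21\delta_k\le s$. The polynomial $P(\lambda):=\sum_m\omega_mV_{n-m}(A_k)\lambda^m$ equals $\operatorname{vol}(A_k+\lambda B)$ on $[0,R_k]$. By (6) and Theorem 9(c), $|P'|\le C$ on that interval. Since

$$A_k+(s-21\delta_k)B\subset E+sB\subset A_k+sB,$$

we get $|\operatorname{vol}(E+sB)-P(s)|\le Cs^\gamma$.

We examine the terms of $P(s)$. The constant term is $\operatorname{vol}E+O(s^\gamma)$ by Corollary 7. The term of degree $n$ is $\omega_n\chi(E)s^n$ by Corollary 10, and it is $O(s^\gamma)$ if $n\ge\gamma$.

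Let $1\le m\le n-1$, and use (16) with $E'=E$ and $\varphi=1$. If $m<\gamma$, summation from $k$ to infinity gives $|V_{n-m}(A_k)-V_{n-m}(E)|\le Cs^{\gamma-m}$. If $m>\gamma$, summation from $k_0$ to $k$ gives $|V_{n-m}(A_k)|\le Cs^{\gamma-m}$. If $m=\gamma$, it gives $|V_{n-m}(A_k)|\le Ck\le C\log(1/s)$. ■

**6. Paraconvex sets and intersections.** We first show that the class is stable under generic intersections. The threshold is the same as above, although the argument is independent of Sections 4 and 5.

PROPOSITION 13. *Let $E,E'\in\mathcal P_p(c)$.*

(a) *If $1\le m\le n-1$ and $m<\gamma$, then $E\cap F$ is intrinsically $p$-paraconvex for almost every $m$-plane $F$.*

(b) *If $n-1<\gamma$, then $E\cap gE'$ is intrinsically $p$-paraconvex for almost every motion $g$.*

*Proof.* When the conclusion of Lemma 4 holds, the local inequality (4) passes from two sets to their intersection. So it suffices to check that, for almost every $F$ or $g$, the assumption of that lemma holds at all points of the intersection. Let $r>0$ be small and take the pairs $(x_i,v_i)$ of Proposition 6.

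(a) Suppose $F=L+z$ contains $x$, where $(x,v)\in\operatorname{nor}E$ satisfies (9) and $v\perp L$. Let $\pi_L$ and $\pi$ be the projections onto $L$ and $L^\perp$. Then $|\pi_Lv_i|\le Cr^{p-1}$, which confines $L$ to a set of probability at most $Cr^{m(p-1)}$. For such an $L$ we have $|\pi v_i|\ge1/2$, and $z=\pi x$ satisfies

$$|z-\pi x_i|\le Cr,\qquad|\langle z-\pi x_i,\pi v_i\rangle|=|\langle x-x_i,v_i-\pi_Lv_i\rangle|\le Cr^p.$$

This confines $z$ to a set of measure at most $Cr^{n-m-1+p}$. Summing over $i$, the exceptional planes have measure at most

$$Cr^{1-n}\,r^{m(p-1)}\,r^{n-m-1+p}=Cr^{p(1-m/\gamma)},$$

which tends to $0$ with $r$.

(b) Let $(x_j',v_j')$ be the pairs of Proposition 6 for $E'$. Suppose $x=\rho x'+z$ and $v=-\rho v'$, where $(x,v)\in\operatorname{nor}E$ and $(x',v')\in\operatorname{nor}E'$ satisfy (9) with indices $i$ and $j$. Then $|v_i+\rho v_j'|\le Cr^{p-1}$, an event of probability at most $Cr^{(n-1)(p-1)}$. The vector $z-(x_i-\rho x_j')$ has norm at most $Cr$, and its component along $v_i$ is at most $Cr^p$ in absolute value. So the exceptional motions have measure at most

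$$Cr^{2(1-n)}\,r^{(n-1)(p-1)}\,r^{n-1+p}=Cr^{p(1-(n-1)/\gamma)}.\ ■$$

To control the topology of the intersections we count tangencies. In the next lemma, $Y$ is either a variable $m$-plane $F$, with $1\le m\le n-1$, or a variable copy $gD$ of a fixed smooth domain $D$. Accordingly, $\partial Y$ is $F$ or $g\,\partial D$.

LEMMA 14. *Let $\tau$ be smooth on an open subset of $\mathbb R^n$. Put $A^t:=\{\tau\ge t\}$ and $Z:=\{0\le\tau\le1\}$. Suppose that $A^0$ is compact, that $0$ and $1$ are regular values, and that $\tau$ has $q$ critical points in $Z$, all nondegenerate. Let $M_j:=\int_Z\bar\sigma_j\,dx$, and let $N(Y)$ be the number of critical points of $\tau|_{\partial Y}$ in $Z$. Then*

$$\int N(F)\,dF\le CM_m,\qquad\int N(gD)\,dg\le C\sum_{i+j=n-1}M_i\int_{\partial D}\bar\sigma_j.\tag{17}$$

*For almost every $Y$,*

$$\sum_i|b_i(A^0\cap Y)-b_i(A^1\cap Y)|\le N(Y)+q,\tag{18}$$

*and the inclusion $A^1\cap Y\subset A^0\cap Y$ is a homotopy equivalence if $N(Y)+q=0$.*

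*Proof.* Almost every $\partial Y$ avoids the critical points of $\tau$. Let $Z'$ be the set of the other points of $Z$, and let $\nu,S$ refer to the level set through $x\in Z'$. We use the classical expressions of the invariant densities [19], omitting constant factors.

For planes, consider $I:=\{(x,L):x\in Z',\ L\subset\nu(x)^\perp\}$ and the map $\Pi(x,L):=x+L$. The manifold $I$ has the same dimension as the space of $m$-planes, and $N(F)=\#\Pi^{-1}(F)$ almost everywhere. In an orthonormal frame with $e_1,\dots,e_m\in L$ and $e_n=\nu$,

$$dF=\Big|\bigwedge_{a>m}\langle dx,e_a\rangle\wedge\bigwedge_{i\le m<a}\langle de_i,e_a\rangle\Big|.$$

On $I$ we have $\langle de_i,e_n\rangle=-\langle e_i,d\nu\rangle$. Hence $\Pi^*dF=|\det S_L|\,dx\,dL$, where $S_L$ is the compression of $S$ to $L$ and $dL$ is the invariant measure on the $m$-subspaces of $\nu^\perp$. Since $|\det S_L|\le\bar\sigma_m$, the area formula gives the first estimate.

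For motions, let $\nu_D,S_D$ refer to $\partial D$, and consider

$$I:=\{(x,y,\rho)\in Z'\times\partial D\times SO(n):\rho\nu_D(y)=\pm\nu(x)\}.$$

Let $\Pi(x,y,\rho)$ be the motion with rotation $\rho$ and translation $x-\rho y$. With $\Omega:=d\rho\,\rho^{-1}$ and $e_n=\nu$,

$$\Pi^*dg=\Big|\bigwedge_a\langle dx-\rho\,dy,e_a\rangle\wedge\bigwedge_{a<b}\langle\Omega e_a,e_b\rangle\Big|.$$

Put $S':=\rho S_D\rho^{-1}$. On $I$ we have $\langle\rho\,dy,\nu\rangle=0$ and $\Omega\nu=d\nu\mp S'\rho\,dy$. The map $(\xi,\eta)\mapsto(\xi-\eta,S\xi\mp S'\eta)$ on $\nu^\perp\times\nu^\perp$ has determinant $\det(S\mp S')$. Therefore $\Pi^*dg=|\det(S\mp S')|\,dx\,dy\,d\rho'$, where $d\rho'$ is the invariant measure on the fiber, a coset of $SO(n-1)$. Expansion in complementary minors gives

$$|\det(S\mp S')|\le C\sum_{i+j=n-1}\bar\sigma_i(x)\,\bar\sigma_j(y),$$

and the area formula yields the second estimate.

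By Sard's theorem, almost every $Y$ is a regular value of $\Pi$ and lies outside $\Pi(\partial I)$. At a critical point, the Hessian of $\tau|_{\partial Y}$ is a nonzero multiple of $S_L$, respectively of $S\mp S'$. So for such $Y$ the critical points in $Z$ are nondegenerate and do not lie on the levels $0$ and $1$. We apply Morse theory to $-\tau$ on $Y$; see [15] for manifolds with boundary. Each critical point, interior or on the boundary, either attaches one cell or leaves the homotopy type unchanged. This proves the remaining assertions. ■

REMARK. For a smooth domain $A$, the Betti numbers of $A\cap Y$ are integrable. They are locally constant on the open set of transversal positions, which has full measure, and they vanish outside a set of finite measure. Now apply the lemma to a Morse function $\tau<1$ with regular value $0$ and $A^0=A$. Near a critical point $x_0$ we have $\bar\sigma_j=O(|x-x_0|^{-j})$, so $M_j<\infty$ for $j\le n-1$.

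THEOREM 15. *Let $1\le m\le n-1$ and $p>2m/(m+1)$. For $E\in\mathcal P_p(c)$, the Betti numbers of $E\cap F$ are integrable over the $m$-planes, and the Crofton formula (2) holds. If $E'\in\mathcal P_p(c)$ and $\operatorname{haus}(E,E')\le\delta_{k_0}/2$, then*

$$\int\sum_i|b_i(E\cap F)-b_i(E'\cap F)|\,dF\le C\operatorname{haus}(E,E')^{1-m/\gamma}.$$

*Proof.* Write $A_k:=A_k(E)$. Apply Lemma 14, with $q=0$, to the function of Theorem 9 which joins $A_k$ to $A_{k+1}$. By (12) and (17), the corresponding counting function satisfies $\int N_k(F)\,dF\le C\delta_k^{1-m/\gamma}$.

These bounds are summable. So for almost every $F$, we have $N_k(F)=0$ for all large $k$, and the inclusions $A_{k+1}\cap F\subset A_k\cap F$ are eventually homotopy equivalences. The compact sets $A_k\cap F$ decrease to $E\cap F$. By the continuity of Čech cohomology, $b_i(E\cap F)=b_i(A_k\cap F)$ for large $k$. Summing (18), we get

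$$\int\sum_i|b_i(E\cap F)-b_i(A_k\cap F)|\,dF\le C\delta_k^{1-m/\gamma}.\tag{19}$$

With the preceding remark, this gives integrability. It also allows us to pass to the limit in formula (2) for $A_k$.

For the last assertion, choose $k$ as in the proof of (15). Combine (19) for $E$ and $E'$ with Lemma 14 applied between $A_k(E)$ and $A_{k+1}(E')$. ■

THEOREM 16. *Let $p>2-2/n$ and let $E,E'$ be nonempty compact intrinsically $p$-paraconvex subsets of $\mathbb R^n$. Then the Betti numbers of $E\cap gE'$ are integrable over the motions, and the principal kinematic formula (3) holds.*

*Proof.* The assumption means that $\gamma>n-1$, so all the intrinsic volumes are defined. Take $c$ with $E,E'\in\mathcal P_p(c)$, and put $A_k:=A_k(E)$, $A_k':=A_k(E')$. Consider the inclusions

$$A_k\cap gA_k'\ \supset\ A_{k+1}\cap gA_k'\ \supset\ A_{k+1}\cap gA_{k+1}'.$$

Lemma 14 applies to the first one with $D=A_k'$. It applies to the second one with $D=A_{k+1}$ after replacing $g$ by $g^{-1}$, which preserves $dg$. By (12), (17) and Theorem 9(c), both counting functions have integral at most

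$$C\sum_{i+j=n-1}\delta_k^{1-i/\gamma}\,\delta_k^{-j/\gamma}\le C\delta_k^{1-(n-1)/\gamma}.$$

These bounds are summable. As in the preceding proof, $b_i(A_k\cap gA_k')$ converges to $b_i(E\cap gE')$ almost everywhere and in $L^1$. It remains to pass to the limit in formula (3) for $A_k$ and $A_k'$. ■

**7. Counter-examples.** The restrictions on $p$ are needed even for domains without corners.

THEOREM 17. *Let $1<p<2$ and $1\le m\le n-1$. For $c$ large enough, the following assertions hold.*

(a) *If $m<\gamma$, the Hölder exponent $1-m/\gamma$ of $V_{n-m}$ on $\mathcal P_p(c)$ cannot be increased.*

(b) *If $m\ge\gamma$, there are smooth domains in $\mathcal P_p(c)$ which converge to a smooth convex body and along which $V_{n-m}\to+\infty$.*

(c) *If $m\ge\gamma$, there is a compact $C^{1,p-1}$ domain $E$ such that $\chi(E\cap F)$ is defined for almost every $m$-plane $F$, but is not integrable.*

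(d) *If $n-1\ge\gamma$, there is a compact $C^{1,p-1}$ domain $E$ such that $\chi(E\cap gB)$ is defined for almost every $g$, but is not integrable.*

(e) *There is a compact $C^{1,p-1}$ domain $E$ such that no polynomial $P$ satisfies $\operatorname{vol}(E+sB)=P(s)+o(s^\gamma)$ as $s\to0_+$.*

*Proof.* Let $d:=n-1$ and $Q:=[0,1]^d$. Fix a smooth convex body $K\subset\{x_n\le0\}$ whose boundary contains $[-2,2]^d\times\{0\}$. For a $C^1$ function $u\ge0$ on $\mathbb R^d$ supported in $Q$, set

$$E(u):=K\cup\{(z,t):z\in Q,\ 0\le t\le u(z)\}.$$

Over $z\in[-2,2]^d$, the vertical section of $E(u)$ is $[\ell(z),u(z)]$, where $\ell\le0$ is convex and independent of $u$.

If $\nabla u$ is $(p-1)$-Hölderian with constant $1$, then $E(u)\in\mathcal P_p(c)$ for a fixed $c$. Indeed, it suffices to check (4) when $|x-y|\le1$ and $x\notin K$. Both points then lie over $[-2,2]^d$, and (5) applies.

Suppose $u$ and $v$ are smooth. By (7) with $\varphi=1$, the functional $J_m(u):=\omega_mV_{n-m}(E(u))$ satisfies

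$$J_m(u+v)-J_m(u)=\int_0^1\!\int_Qv\;\sigma_m\big(-G(\nabla u+t\nabla v)(D^2u+tD^2v)\big)\,dz\,dt.\tag{20}$$

Here $G(\xi):=(1+|\xi|^2)^{-1/2}\big(I-\xi\otimes\xi/(1+|\xi|^2)\big)$, and $\sigma_m$ of a matrix is the $m$th symmetric function of its eigenvalues.

Fix a nonzero smooth $\psi\ge0$ with support inside the open unit cube, which is a nonincreasing function of the distance $\varrho$ to the center. Put

$$b(\xi):=\frac1{m+1}\int\psi\,\sigma_m(-G(\xi)D^2\psi)\,dz.$$

With $f:=-d\psi/d\varrho\ge0$, the eigenvalues of $-D^2\psi$ are $f'$ and $f/\varrho$, the latter $d-1$ times. Hence

$$\sigma_m(-D^2\psi)=\frac1m\binom{d-1}{m-1}\varrho^{1-d}(\varrho^{d-m}f^m)'.$$

Integration by parts shows that $b(0)$ is a positive multiple of $\int\varrho^{d-m}f^{m+1}d\varrho$. So there are $b_0>0$ and $\eta\in\,]0,1]$ such that $b(\xi)\ge b_0$ for $|\xi|\le\eta$.

Let $\tilde\psi$ be the $\mathbb Z^d$-periodic extension of $\psi$, and let $a>0$. For a dyadic cube $Q'\subset Q$ and a number $r=2^{-i}$ not exceeding its side, define the smooth function

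$$v_{r,Q'}(z):=ar^p\,\tilde\psi(z/r)\,1_{Q'}(z).$$

Call *admissible* any finite or infinite sum of such functions with distinct values of $r$. We have

$$|\nabla v_{r,Q'}(z)-\nabla v_{r,Q'}(z')|\le Ca\min(r^{p-1},r^{p-2}|z-z'|),$$

and the sum of these bounds over all dyadic $r$ is at most $Ca|z-z'|^{p-1}$. We fix $a$ so small that every admissible $u$ has $|\nabla u|\le\eta$ and a gradient with Hölder constant at most $1$. Then $E(u)$ is a $C^{1,p-1}$ domain in $\mathcal P_p(c)$.

Let $u$ be a finite admissible sum and let $r\to0$. Then $\nabla v_{r,Q'}\to0$ uniformly, while $D^2v_{r,Q'}$ has order $r^{p-2}\to\infty$. Integrating (20) cell by cell, we obtain

$$J_m(u+v_{r,Q'})-J_m(u)=a^{m+1}r^{p(1-m/\gamma)}\Big(\int_{Q'}b(\nabla u)\,dz+o(1)\Big).\tag{21}$$

(a) Take $u=0$ and $Q'=Q$ in (21), and note that $\operatorname{haus}(E(v_{r,Q}),K)=ar^p\max\psi$.

(b) If $m\ge\gamma$, the right side of (21) is at least $\frac12a^{m+1}b_0\operatorname{vol}_d(Q')$ for small $r$. This bound does not depend on $u$, so the step can be repeated. Thus:

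$(*)$ *Any finite admissible sum can be extended by finitely many terms, supported in a prescribed dyadic cube and with arbitrarily small total height, so as to make $J_m$ arbitrarily large.*

Starting from $u=0$, this proves (b).

(c) and (d). Let $Y$ stand for $F$ in case (c). In case (d), let $Y$ stand for $gB$ and take $m=n-1$. For finite admissible $u$ put $J(u):=\int\chi(E(u)\cap Y)\,dY$. In case (c), $J$ is a positive multiple of $J_m$, by (2). In case (d), formula (3) gives

$$J(u)=\operatorname{vol}E(u)+J_1(u)+\dots+J_{n-1}(u)+\omega_n.$$

When $v_{r,Q'}$ is added, (20) shows that the increments of the other terms are negligible compared with that of $J_{n-1}$. So $(*)$ holds for $J$ in both cases.

We construct finite admissible sums $u_0=0,u_1,u_2,\dots$ and write $\chi_j(Y):=\chi(E(u_j)\cap Y)$. At step $j\ge1$, choose a dyadic cube $Q_j\subset[4^{-j},2\cdot4^{-j}]^d$, of side $l_j$. Let $G_j$ be the set of those $Y$ for which $\partial Y$ meets the box $K_j:=Q_j\times[0,l_j]$. The measure of $G_j$ tends to $0$ with $l_j$, so we may require

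$$\int_{G_j}|\chi_i|\,dY\le2^{-j}\qquad(i<j).$$

By $(*)$, choose $u_j$ so that $u_j-u_{j-1}$ is supported in $Q_j$ and bounded by $l_j$, and $J(u_j)\ge j$.

Let $u:=\lim u_j$ and $E:=E(u)$. Lowering $(z,t)$ to $(z,\min(t,u_j(z)))$ deforms $E$ onto $E(u_j)$, and it moves points only inside the boxes $K_i$ with $i>j$. If $Y\notin\bigcup_{i>j}G_i$, each of these boxes is either contained in $Y$ or disjoint from it. In that case $E\cap Y$ deforms onto $E(u_j)\cap Y$. As the boxes tend to the origin, this happens for some $j$ whenever $0\notin\partial Y$. Thus $\chi(E\cap Y)$ is defined almost everywhere, and for every $j$,

$$\int|\chi(E\cap Y)|\,dY\ge\int|\chi_j|\,dY-\sum_{i>j}2^{-i}\ge j-1.$$

(e) Fix an integer $N>\max(n,\gamma)$ and put

$$\Delta(u,s):=\sum_{i=0}^N(-1)^i\binom Ni\operatorname{vol}(E(u)+isB).$$

If $E(u)$ has an expansion as in (e), then $\Delta(u,s)=o(s^\gamma)$. If $u$ is smooth, then $\Delta(u,s)=0$ for small $s$, by (1).

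For $0\le\varrho\le1$ and $z\in[-1,2]^d$, the vertical section of $E(u)+\varrho B$ over $z$ is an interval. Its lower end does not depend on $u$, and its upper end is

$$u^\varrho(z):=\max_{|y-z|\le\varrho}\Big(u(y)+\sqrt{\varrho^2-|y-z|^2}\Big).$$

In particular, for fixed $s\le1/N$, the quantity $\Delta(u,s)$ is continuous in $u$ for the supremum norm.

Let $u$ be a finite admissible sum. Put $v:=v_{r,Q}$, $H:=\max v=ar^p\max\psi$ and $s:=\lambda r^{2-p}$. Here $\lambda\ge1$ will be fixed below, and $r$ is small depending on $u$ and $\lambda$. Consider

$$\Gamma(\varrho):=\operatorname{vol}(E(u+v)+\varrho B)-\operatorname{vol}(E(u)+\varrho B)=\int\big((u+v)^\varrho-u^\varrho\big)\,dz.$$

We have $\Gamma(0)=ar^p\int\psi$. The integrand lies in $[0,H]$ and vanishes at distance more than $\varrho$ from $Q$.

Let $s\le\varrho\le Ns$, and let $z\in Q$ be at distance at least $\varrho$ from $\partial Q$. Since $|\nabla u|\le1$, the maximum defining $u^\varrho(z)$ is attained at a critical point $y$ with $|y-z|\le\varrho/\sqrt2$. The center $y'$ of the cell of side $r$ containing $y$ satisfies $v(y')=H$ and $|y'-y|\le\sqrt d\,r$. For small $r$, the function being maximized has Hessian bounded by $C/\varrho$ on $[y,y']$. Hence

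$$(u+v)^\varrho(z)\ge u^\varrho(z)+H-Cr^2/\varrho\ge u^\varrho(z)+H-Cr^p/\lambda.$$

It follows that $|\Gamma(\varrho)-H|\le(C/\lambda+o(1))r^p$. Since $\Delta(u,s)=0$, we get

$$|\Delta(u+v,s)|\ge\Big(a\Big(\max\psi-\int\psi\Big)-2^NC/\lambda-o(1)\Big)r^p.$$

Now $\max\psi>\int\psi$ and $r^p=(s/\lambda)^\gamma$. So we can fix $\lambda$ and $b_1>0$, both independent of $u$, such that $|\Delta(u+v,s)|\ge2b_1s^\gamma$ for all small $r$.

Repeat this step with numbers $r_j\to0$. By continuity, we may choose them decreasing so fast that the later terms change each of the quantities $\Delta$ already obtained by at most half its value. The resulting admissible sum $u$ satisfies $|\Delta(u,s)|\ge b_1s^\gamma$ along a sequence $s\to0_+$. Thus $E(u)$ is the required domain. ■

REMARK. The condition $\gamma>n-1$ for the Gauss curvature $\Phi_0$ in Theorem 11 is also needed. With $m=n$ and $\varphi(x)=x_n$, the right side of (7) is $n\int h\,\sigma_{n-1}\nu_n$. This leads to (20) for $m=n-1$ with an additional positive weight. The proof of (b) then shows that $\Phi_0(\cdot,x_n)$ is unbounded on the smooth domains of $\mathcal P_p(c)$ when $\gamma\le n-1$.

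Taking $p=1+\alpha$ in Theorems 15–17, we obtain the answer on the Hölder scale. The formulas are understood with absolutely convergent integrals.

COROLLARY 18. *Let $0<\alpha<1$ and $1\le m\le n-1$. The Crofton formula (2) holds for all compact $C^{1,\alpha}$ domains of $\mathbb R^n$ if and only if $\alpha>(m-1)/(m+1)$. The principal kinematic formula (3) holds for all pairs of such domains if and only if $\alpha>1-2/n$.*
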